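# NONSMOOTH BFGS: TWO SHORT PROOFS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two convergence theorems in Lewis and Overton's paper *Nonsmooth optimization via BFGS*. The first concerns their Armijo–Wolfe line search, applied to a function that is absolutely continuous on bounded intervals, bounded below, and has a finite negative initial slope. The search either terminates or shrinks its brackets to a point, each bracket containing a set of acceptable steps of positive measure. It terminates whenever the derivative has left limits, and hence in the semi-algebraic case. We obtain these conclusions from a single integral. The second theorem concerns BFGS on the absolute value, with Armijo parameter zero and initial Hessian approximation one. The iterates are the tails of an alternating binary expansion, and they either reach zero or converge with R-linear rate 1/2 per function trial. We derive this, and the existence of the expansion, from the fact that after the first line search each trial step is half as long as the one before.

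**Key words.** BFGS, nonsmooth, line search, weak Wolfe condition, bisection, R-linear convergence

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction.

Our subject is the analysis by Lewis and Overton [LO08] of the BFGS method with an inexact line search on nonsmooth functions. Their main general result, [LO08, Theorem 2.7], describes the convergence of the line search. Their result on the full BFGS iteration, [LO08, Theorem 3.4], describes it exactly on $f(x)=|x|$. Since either might be called the main theorem, we prove both, using none of the results of that paper. The line search and the example also appear in the journal article [LO13, Algorithm 4.6 and Section 5.1]. Our comparisons refer to [LO08].

The line search descends from those of Wolfe [Wol75], Mifflin [Mif77] and Lemaréchal [Lem81]. More recently, Burke and Engle [BE18, Lemma 5.2] analyzed a version for convex-composite functions. Kong and Lewis [KL22, Proposition 3.2] gave a short termination proof for a different bisection scheme, which uses right derivatives and assumes semismoothness from both sides. Neither result covers general absolutely continuous functions. As for BFGS itself, Guo and Lewis [GL18] proved convergence on the Euclidean norm. Xie [Xie26] extended this to coercive, positively homogeneous convex functions, for infinite Armijo–Wolfe runs through points of differentiability, and also exhibited failure on a polyhedral function. These convergence theorems do not identify the iterates or count line search trials.

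In Section 2 we treat the line search. Write $s<0$ for the initial slope, and $c_1<c_2$ for the Armijo and Wolfe parameters. The original proof starts with a lemma that locates acceptable steps just beyond an interval on which the slope is almost everywhere at most $c_2s$. That lemma produces slopes above $c_2s$, which is not enough to force termination, so a second argument is made with the mean value theorem. We instead integrate from the left end of the bracket to the first crossing of the Armijo line. This produces acceptable steps with slopes above the larger number $c_1s$, so one argument does both jobs and slightly sharpens the conclusion. The ingredients are classical: the first crossing is used to prove the existence of Wolfe steps for smooth functions [NW06, Lemma 3.1], and subtracting the Armijo line is familiar from [MT94].

In Section 3 we treat the absolute value. The original proof constructs the alternating binary expansion by a separate algorithm, analyzes the first and the later line searches in two propositions, and then matches the two algorithms by a two-step induction. We follow the method one *trial* at a time. A rejection halves the trial length through the line search, and an acceptance halves it through the BFGS update. The trial counts and the rate can then be read off, and the expansion is the telescoping sum of the accepted steps. The expansion itself, the argument for its uniqueness, and the observations that the iterates alternate in sign and that the later searches only halve their steps all come from [LO08]. The simplification is to carry one invariant across the boundaries between line searches.

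## 2. The Line Search.

Along a direction $p$ from a point $x$, the change in an objective $f$ is $h(t)=f(x+tp)-f(x)$. We work under the hypotheses of [LO08].

ASSUMPTION 2.1. *The function $h:\mathbf R_+\to\mathbf R$ is bounded below, vanishes at $0$, and is absolutely continuous on bounded intervals. Its initial slope*

$$s=\limsup_{t\downarrow0}\frac{h(t)}{t}$$

*is a negative real number.*

Fix $0<c_1<c_2<1$, so that $s<c_2s<c_1s<0$. A number $t>0$ is a *weak Wolfe step* if it passes both of the tests

$$
\begin{aligned}
S(t):&\quad h(t)<c_1st,\\
C(t):&\quad h'(t)\text{ exists and }h'(t)>c_2s.
\end{aligned}
$$

The search maintains a *bracket* $[\alpha,\beta]$. Each pass through its loop is a *trial*.

ALGORITHM 2.2 (line search of [LO08]). Start with $\alpha=0$, $\beta=+\infty$, $t=1$, and repeat the following.

1. If $S(t)$ and $C(t)$ both hold, stop and return $t$.
2. If $S(t)$ fails, set $\beta\leftarrow t$. Otherwise set $\alpha\leftarrow t$.
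3. If $\beta=+\infty$, set $t\leftarrow2\alpha$. Otherwise set $t\leftarrow(\alpha+\beta)/2$.

As in [LO08], an upper limit of $h'$ is taken over points of differentiability, whereas the existence of $\lim_{t\uparrow\bar t}h'(t)$ includes differentiability on some interval $(\bar t-\delta,\bar t)$.

THEOREM 2.3 (convergence of the line search). *Under Assumption 2.1, Algorithm 2.2 has the following properties.*

(a) *Any step that it returns is a weak Wolfe step.*

(b) *If it never stops, then from some trial onward the brackets are bounded, nested, and halved by each trial, and each contains a set of weak Wolfe steps of positive measure. They shrink to a point $t_0>0$ satisfying*

$$h(t_0)=c_1st_0\qquad\text{and}\qquad\limsup_{t\uparrow t_0}h'(t)\ \ge\ c_1s\ >\ c_2s. \tag{2.1}$$

(c) *It stops if $\lim_{t\uparrow\bar t}h'(t)$ exists in $[-\infty,+\infty]$ for every $\bar t>0$.*

**Proof.** Part (a) is the stopping test. Suppose that the search never stops, and put

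$$g(t)=h(t)-c_1st,$$

so that $S(t)$ means $g(t)<0$. This holds for all small $t>0$ because $s<c_1s$, and fails for all large $t$ because $h$ is bounded below. The search therefore cannot halve $t$ forever with $\alpha=0$, or double it forever with $\beta=+\infty$. Thus eventually $0<\alpha<\beta<+\infty$. From then on each trial bisects the bracket, so the brackets shrink to a point $t_0>0$. By the update rules,

$$g(\alpha)<0\le g(\beta)\qquad\text{and}\qquad C(\alpha)\text{ fails}. \tag{2.2}$$

Continuity gives $g(t_0)=0$, and hence $\alpha<t_0$.

Given any of these brackets, let $z$ be the first zero of $g$ in $[\alpha,t_0]$. Then $g<0$ on $[\alpha,z)$, and absolute continuity gives

$$\int_\alpha^z g'(t)\,dt=-g(\alpha)>0.$$

So $g'>0$ on a subset of $(\alpha,z)$ of positive measure. At each point of this subset, $S$ holds and $h'>c_1s>c_2s$, so the point is a weak Wolfe step. These points lie in $(\alpha,t_0)$, and $\alpha\uparrow t_0$. This proves (b).

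If $h'$ had a left limit at $t_0$, that limit would exceed $c_2s$ by (2.1). Then $C$ would hold on some interval $(t_0-\delta,t_0)$. This interval eventually contains $\alpha$, contradicting (2.2). This proves (c). $\square$

The result is [LO08, Theorem 2.7], with the lower bound in (2.1) improved from $c_2s$ to $c_1s$.

Part (c) applies to every semi-algebraic $h$ satisfying Assumption 2.1. Indeed, a univariate semi-algebraic function is differentiable off a finite set. Its derivative is semi-algebraic, and hence monotone on some interval to the left of each point $\bar t>0$ [vdD98, Chapters 3 and 7].

## 3. Analysis for the Absolute Value.

Now apply BFGS to $f(x)=|x|$. At an iterate $x_k\ne0$ with inverse Hessian approximation $H_k>0$, the search direction is $-H_k\operatorname{sgn}x_k$. Following [LO08, Section 3], we run Algorithm 2.2 with $0=c_1<c_2<1$, except that a trial landing on zero is accepted and ends the whole run.

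A trial moves a distance $d=tH_k$ from $x_k$ in the direction of the origin. We call $d$ its *length*. Condition $S$ says $d<2|x_k|$, and condition $C$ says $d>|x_k|$. There are therefore three outcomes:

$$
\begin{array}{ll}
d<|x_k|: & \text{too short, so }\alpha\leftarrow t;\\
|x_k|\le d<2|x_k|: & \text{accepted};\\
d\ge2|x_k|: & \text{too long, so }\beta\leftarrow t.
\end{array} \tag{3.1}
$$

An accepted trial that does not end the run crosses the origin, so the derivative of $f$ changes by $2$ in absolute value. In one variable the BFGS update is determined by the secant equation $H_{k+1}(f'(x_{k+1})-f'(x_k))=x_{k+1}-x_k$. Hence

$$H_{k+1}=\frac d2\qquad\text{and}\qquad|x_{k+1}|=d-|x_k|<\frac d2. \tag{3.2}$$

LEMMA 3.1 (halving). *Every trial after the first line search has half the length of the preceding trial of the run, and is not too short.*

**Proof.** We use induction on the trials. Let the preceding trial have length $d$. If it was accepted, a new search starts with $t=1$, and both claims follow from (3.2). If it was rejected, then by induction all trials so far in the current search were too long. Thus $\alpha=0$, so the new length is $d/2$, and $d/2\ge|x_k|$ by (3.1). $\square$

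An *alternating binary expansion* of $x_0>0$ is a representation

$$x_0=\sum_{j=0}^m(-1)^j2^{-a_j} \tag{3.3}$$

with $0\le m\le\infty$ and integers $a_0<a_1<\cdots$, where we require $a_m\ge a_{m-1}+2$ if $0<m<\infty$.

The last requirement excludes no value of $x_0$. It merely writes a final pair $2^{-a}-2^{-a-1}$ as the single term $2^{-a-1}$. It is not stated in [LO08], but the expansion constructed there satisfies it, and the example $\frac12=1-\frac12$ shows that it is needed both for uniqueness and for formula (3.4) below.

Let $e_i$ be the absolute value of the current iterate after $i$ trials in total. The *R-linear rate* with respect to trials is $\limsup_i e_i^{1/i}$.

THEOREM 3.2 (BFGS on the absolute value). *Every $x_0>0$ has exactly one alternating binary expansion (3.3). Started from $x_0$ with $H_0=1$, the method above behaves as follows.*

(a) *Its iterates are*

$$x_k=\sum_{j=k}^m(-1)^j2^{-a_j}\qquad\text{for all integers }0\le k\le m. \tag{3.4}$$

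(b) *It uses $1+|a_0|$ trials to find $x_1$, and $a_k-a_{k-1}$ trials to pass from $x_k$ to $x_{k+1}$, for all integers $1\le k\le m$.*

(c) *If $m<\infty$, it stops at $x_{m+1}=0$. If $m=\infty$, the iterates converge to zero with R-linear rate exactly $\frac12$ with respect to trials.*

**Proof.** We run the method and read an expansion from its output.

The first search starts at length $1$, and either doubles while too short or halves while too long. Neither operation can jump over the acceptance interval $[x_0,2x_0)$. The search therefore accepts a length $2^{-a_0}$, for some integer $a_0$, at trial number $1+|a_0|$. By Lemma 3.1, the remaining trials of the run have lengths

$$2^{-a_0-1},\quad2^{-a_0-2},\quad2^{-a_0-3},\quad\dots,$$

and each length bounds the absolute value of the iterate from which that trial is made. Consequently every search from a nonzero iterate ends, and the iterates either reach zero or tend to zero.

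*Define* $m$ and the exponents $a_k$ by listing the accepted lengths as $2^{-a_k}$, for $0\le k\le m$. The exponents increase strictly, and (b) follows by counting along the displayed list. Since the iterates alternate in sign,

$$x_k-x_{k+1}=(-1)^k2^{-a_k}.$$

Summing, with $x_{m+1}=0$ if $m<\infty$ and $x_k\to0$ otherwise, gives (3.4). The case $k=0$ is (3.3). If $0<m<\infty$, then (3.2) gives $2^{-a_m}=|x_m|<2^{-a_{m-1}-1}$, so $a_m\ge a_{m-1}+2$, as required.

Suppose $m=\infty$. For some constant $K>0$ and all $i\ge|a_0|$, trial number $i+1$ has length $K2^{-i}$. It is not too short, so $e_i\le K2^{-i}$. It is accepted for infinitely many $i$, and then $e_i>\frac12K2^{-i}$ by (3.1). Hence $\limsup_ie_i^{1/i}=\frac12$, which completes (c).

It remains to see that $x_0$ has no other expansion. In any expansion with $m\ge1$, the alternating series estimate gives

$$2^{-a_0}>x_0\ge2^{-a_0}-2^{-a_1}\ge2^{-a_0-1}.$$

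The second inequality is strict if $m>1$, and the third is strict if $m=1$. So in every case, including $m=0$, the leading term is the unique power of two in $[x_0,2x_0)$. The remainder $2^{-a_0}-x_0$ vanishes exactly when $m=0$, and otherwise has an expansion with exponents $a_1,a_2,\dots$. Repeating the argument determines $m$ and every exponent. $\square$

For example, from $x_0=\frac{11}{16}$ the trials have lengths $1,\frac12,\frac14,\frac18,\frac1{16}$ and land at

$$-\tfrac5{16},\qquad\tfrac3{16},\qquad-\tfrac1{16},\qquad\tfrac1{16},\qquad0.$$

Only the fourth is rejected, and the other four give the expansion $\frac{11}{16}=1-\frac12+\frac14-\frac1{16}$.

Lemma 3.1 also has a geometric reading. After the first search, the current iterate and any nonzero trial point lie on opposite sides of the origin. The next trial point is their midpoint, whether the trial is accepted or rejected. Thus, on the absolute value, this version of BFGS evaluates the same points as ordinary bisection for a sign change on the interval between $x_1$ and $x_0$.
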